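# An $n$-th root law for the eigenvalue condition numbers of matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the eigenvalues of a complex $n\times n$ matrix polynomial of grade $k$, assumed simple, determine their own condition numbers. Fix the eigenvalues, draw the right eigenvectors independently and uniformly at random, and orthonormalize the rows of the coefficient array. We prove that, with high probability, the homogeneous condition number of every eigenvalue is the $n$-th root of its condition number as a zero of the characteristic polynomial, with the contribution of its $n-1$ nearest neighbors deleted. This holds up to a factor polynomial in $nk$ and in the inverse distance to the next neighbor. Up to such factors, no matrix polynomial with the same spectrum has a smaller worst condition number. We then consider relative condition numbers under coefficientwise perturbations, which govern the computability of small and large eigenvalues. For finite nonzero eigenvalues whose relative gaps are at least inverse polynomial in $nk$, a spectrum belongs to a polynomially well-conditioned matrix polynomial if and only if two explicit quantities are polynomially bounded. One measures the angular distribution of the eigenvalues. The other measures how far their moduli are from forming $k$ groups of $n$ comparable values.

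## 1. Introduction

Consider a regular matrix polynomial of grade $k\ge1$,
$$P(u)=\sum_{m=0}^k u^mB_m,\qquad B_m\in\mathbb C^{n\times n}.$$
It has $N=nk$ eigenvalues, possibly including $\infty$. They are the zeros of the characteristic polynomial $\det P$, regarded as a polynomial of grade $N$. We assume throughout that they are simple.

The sensitivity of these eigenvalues is measured by the absolute and relative condition numbers of Tisseur [15], or by homogeneous condition numbers [7]. Anguas, Bueno and Dopico [1] found the exact relations among these numbers, and gave a formula for the Stewart–Sun number, which is based on the chordal distance. They also showed that position alone can make an eigenvalue ill conditioned. If the two coefficients of a pencil have similar norms, then an eigenvalue $\lambda$ has relative condition number at least about $|\lambda|+1/|\lambda|$ [1, Proposition 4.4]. Their study of computability is restricted to $k=1$. At the other extreme, $n=1$, the condition numbers are explicit functions of the zeros. For general $n$ and $k$, the formulas involve eigenvectors and leave two questions open:

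- How much of a condition number is determined by the spectrum, and how well conditioned can a matrix polynomial with a given spectrum be?
- Which spectra containing very small and very large eigenvalues are computable, in the sense that they belong to a matrix polynomial whose relative condition numbers are all moderate?

Our answer to the first question is Theorem 3.6. For all right eigenvectors outside a set of small measure, and for every eigenvalue $\lambda_i$, the Stewart–Sun number satisfies
$$\kappa_\theta(\lambda_i,P)\approx b_i\,\Psi_i.\tag{1.1}$$
The factor $b_i\ge1$ becomes $1$ after multiplying $P$ on the left by a suitable constant matrix. The factor $\Psi_i$ depends only on the spectrum. It is essentially the $n$-th root of the condition number of $\lambda_i$ as a zero of $\det P$, with the $n-1$ nearest neighbors of $\lambda_i$ disregarded. The two sides of (1.1) differ by a factor polynomial in $N$, in the inverse measure of the exceptional set, and in the inverse distance from $\lambda_i$ to its $n$-th nearest neighbor. No further loss exponential in $k$ occurs, although $\Psi_i$ itself is often exponentially large.

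The same law holds after a small random perturbation of arbitrary eigenvectors, with a loss polynomial in the inverse size of the perturbation. Moreover, the largest $\Psi_i$, divided by $k(k+1)$, is a lower bound for the worst condition number of *every* matrix polynomial with that spectrum (Theorem 4.2). So typical eigenvectors are nearly optimal.

Our answer to the second question is Theorem 5.3. It concerns finite nonzero eigenvalues and coefficientwise perturbations. There are two explicit obstructions to computability. One generalizes the ill conditioning of scalar zeros, and the other generalizes the obstruction for pencils in [1]. For spectra whose relative gaps are at least inverse polynomial in $N$, there is no third one. The polynomial factors in all our estimates are large, and we have not optimized them.

Several lines of earlier work are related. Expected condition numbers for Gaussian coefficients were computed in [2], and optimally conditioned scalar polynomials were constructed in [5]. In neither case is the spectrum prescribed. Coefficient norms are used in [11] to locate eigenvalues, and in [12] to control backward errors of linearizations. Exponential lower bounds for the conditioning of real Vandermonde and Krylov matrices are in [3]. An $n$-th root appears in the one-sided singular value estimates of [4] for matrices of displacement rank $n$.

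The closest probabilistic results concern random block Krylov matrices, which are the transposes of our interpolation matrices. For real spectra, Nie [10] and Chen et al. [6] bound the smallest singular value from below by a power of the smallest gap, with an exponent that grows with $k$. The dependence on clusters in block Lanczos methods is studied in [13, 14]. Our estimates are two-sided, concern each eigenvalue separately, and allow any complex spectrum.

The proofs borrow the following ideas. Maximizing a determinant over admissible eigenvectors is a standard criterion in robust pole assignment [9, 16], and anti-concentration is the basic tool in [6, 10]. The exchange argument of Section 5 is the classical one for Fekete points. It is related to Hoffman's factorization of Blaschke products [8] and to Yulmukhametov's splitting of entire functions into factors of almost equal modulus [17]. Our main new tool is an exact identity, Theorem 3.4, which turns near-optimality under changes of *two* eigenvectors into control of $P$ on the whole Riemann sphere.

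Section 2 contains the definitions. Section 3 proves (1.1), and Section 4 gives the lower bounds valid for all eigenvectors. Section 5 treats small and large eigenvalues, and Section 6 collects our conclusions.

## 2. Eigenvalue condition numbers and spectral data

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\operatorname{cond}$ is the ratio of the extreme singular values. For $z=(\alpha,\beta)$ and $\zeta=(\alpha',\beta')$ in $\mathbb C^2\setminus\{0\}$, put
$$P(z)=\sum_{m=0}^k\alpha^m\beta^{k-m}B_m,\qquad [z,\zeta]=\alpha\beta'-\beta\alpha',\qquad \chi(z,\zeta)=\frac{|[z,\zeta]|}{\|z\|\,\|\zeta\|}.$$
Thus $\chi$ is the chordal distance. A complex number $u$ is identified with $(u,1)$, so that $[u,v]=u-v$. A *form* is a homogeneous polynomial in $(\alpha,\beta)$.

We fix a set $\Lambda$ of $N=nk$ distinct points of the Riemann sphere, with representatives $\lambda_j=(\alpha_j,\beta_j)$. We write $\mathcal P(\Lambda)$ for the set of regular $n\times n$ matrix polynomials of grade $k$ with spectrum $\Lambda$, and we put $p(z)=\prod_j[z,\lambda_j]$. For $P\in\mathcal P(\Lambda)$, $\det P$ is a nonzero constant multiple of $p$.

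### 2.1. Homogeneous and relative condition numbers

Let $x,y$ be right and left eigenvectors for a simple eigenvalue $\lambda=(\alpha,\beta)$. Let $\omega_m$ be the weight of the perturbations of $B_m$. By [1, Theorem 2.13], the Stewart–Sun condition number is
$$\kappa_\theta(\lambda,P)=\frac{\big(\sum_m|\alpha|^m|\beta|^{k-m}\omega_m\big)\|x\|\|y\|}{|y^*(\bar\beta D_\alpha P(\lambda)-\bar\alpha D_\beta P(\lambda))x|}.\tag{2.1}$$
For a finite eigenvalue $u$ (nonzero in the second formula), [1, Theorems 2.3 and 3.5] give
$$\kappa_\theta(u,P)=\frac{\big(\sum_m|u|^m\omega_m\big)\|x\|\|y\|}{(1+|u|^2)\,|y^*P'(u)x|},\qquad \kappa_r(u,P)=\frac{\big(\sum_m|u|^m\omega_m\big)\|x\|\|y\|}{|u|\,|y^*P'(u)x|}.\tag{2.2}$$
We always use the normwise weights $\omega_m=\omega:=\max_j\|B_j\|$ in $\kappa_\theta$, and the coefficientwise weights $\omega_m=\|B_m\|$ in $\kappa_r$. Both numbers are unchanged when $P$ is reversed and the eigenvalue is inverted.

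### 2.2. Matrix polynomials with prescribed eigenpairs

Let $x_1,\dots,x_N\in\mathbb C^n$ be unit vectors. Let $\mathcal R$ be the $N$-dimensional space of rows of $n$ forms of degree $k-1$. In the monomial basis, the map $q\mapsto(q(\lambda_j)x_j)_j$ on $\mathcal R$ is right multiplication by the $N\times N$ matrix $V$ whose $j$-th column is $(\alpha_j^m\beta_j^{k-1-m}x_j)_{m=0}^{k-1}$. If $V$ is nonsingular, there is a unique basis $\ell_1,\dots,\ell_N$ of $\mathcal R$ with
$$\ell_i(\lambda_i)x_i=1,\qquad \ell_i(\lambda_j)x_j=0\quad(j\ne i).$$

**Lemma 2.1.** *The vectors $x_j$ are the right eigenvectors of some $P\in\mathcal P(\Lambda)$ if and only if $V$ is nonsingular. In that case $P$ is unique up to a constant nonsingular left factor. Its left eigenvectors can be scaled so that*
$$y_i^*P(z)=[z,\lambda_i]\,\ell_i(z),\tag{2.3}$$
*and then, for every scalar form $q$ of degree $k-1$,*
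$$q(z)P(z)^{-1}=\sum_{j=1}^N\frac{q(\lambda_j)\,x_jy_j^*}{[z,\lambda_j]}.\tag{2.4}$$

*Proof.* Suppose that $P$ exists. The row $y_i^*P(z)$ vanishes at $\lambda_i$, so it equals $[z,\lambda_i]q_i(z)$ with $q_i\in\mathcal R$. Since $P(\lambda_j)x_j=0$, we have $q_i(\lambda_j)x_j=0$ for $j\ne i$. For unit representatives, $|q_i(\lambda_i)x_i|$ is the denominator in (2.1), which is nonzero for a simple eigenvalue [7, Theorem 3.3]. Hence $V$ is nonsingular and (2.3) can be arranged. Expanding the rows of $q(z)I$ in the basis $\ell_j$ gives $q(z)I=\sum_jq(\lambda_j)x_j\ell_j(z)$, which is (2.4).

Conversely, let $V$ be nonsingular. After a linear change of $(\alpha,\beta)$, all the $\lambda_j$ are finite. Interpolation gives a unique monic $P$ of degree $k$ with $P(\lambda_j)x_j=0$. Its determinant has degree $N$, so $P\in\mathcal P(\Lambda)$. If another solution $\tilde P$ has leading coefficient $C$, then $\tilde P-CP$ has degree less than $k$ and satisfies the same conditions, so it vanishes. ∎

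We keep the scaling (2.3) throughout. By (2.4), $[z,\lambda_i]P(z)^{-1}\to x_iy_i^*$ as $z\to\lambda_i$. Unless we say otherwise, the representatives $\lambda_j$ are unit vectors, and then
$$\kappa_\theta(\lambda_i,P)=\omega\Big(\sum_m|\alpha_i|^m|\beta_i|^{k-m}\Big)\|y_i\|.\tag{2.5}$$

### 2.3. The spectral factor and the row factor

**Definition 2.2.** For a unit vector $z$, let $\chi_1(z)\le\dots\le\chi_N(z)$ be its chordal distances to the points of $\Lambda$. Put
$$M=\max_{|u|=1}|p(u)|,\qquad g(z)=\Big(\prod_{m>n}\chi_m(z)\Big)^{1/n},\qquad \Psi(z)=\frac{\|z\|_\infty^k\,M^{1/n}}{g(z)}.$$
The *spectral factor* of $\lambda_i$ is $\Psi_i=\Psi(\lambda_i)$. We put $\delta_i=\chi_{n+1}(\lambda_i)$ if $k\ge2$, $\delta_i=1$ if $k=1$, and $\delta=\min_i\delta_i$. With $\mathbf B=[B_0\ \cdots\ B_k]$, the *row factor* of $\lambda_i$ is
$$b_i=\frac{\|\mathbf B\|\,\|y_i\|}{\|y_i^*\mathbf B\|}\in[1,\operatorname{cond}\mathbf B].$$

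Left multiplication by $(\mathbf B\mathbf B^*)^{-1/2}$ preserves the eigenvalues and right eigenvectors. It makes the rows of $\mathbf B$ orthonormal, so that every $b_i$ equals $1$. Note that $\delta_i$ is small only if $n+1$ eigenvalues cluster. At a finite point $u\notin\Lambda$,
$$\Psi(u)^n=\max(1,|u|)^N\,M\,\chi_1(u)\cdots\chi_n(u)/|p(u)|.\tag{2.6}$$

**Remark 2.3.** Apply (2.1) to the scalar polynomial $p$. The denominator is $\prod_{j\neq i}\chi(\lambda_i,\lambda_j)$, and the largest coefficient of $p$ has modulus between $M/(N+1)$ and $M$. Since $(N+1)^{1/n}\le k+1$, the number $\Psi_i$ lies within a factor $k+1$ of
$$\big(\kappa_\theta(\lambda_i,p)\,\chi_2(\lambda_i)\cdots\chi_n(\lambda_i)\big)^{1/n}.$$
This is the $n$-th root described in the introduction.

## 3. Comparison of a matrix polynomial with its characteristic polynomial

We first isolate two properties of typical eigenvectors. We then derive the identity that exploits them, and finally we prove (1.1).

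### 3.1. Generic eigenvectors

For each $i$, fix a set $J_i$ of $n$ indices containing $i$.

**Definition 3.1.** Let $0<\varepsilon\le1$. The vectors $x_1,\dots,x_N$ are *$\varepsilon$-generic* if $V$ is nonsingular and the following hold.

- (G1) $\|\ell_i(\lambda_j)\|\,\|\ell_j(\lambda_i)\|\le2\varepsilon^{-2}$ for all $i\ne j$.
- (G2) For each $i$ there is a row $\xi_i$ with $\|\xi_i\|\le\varepsilon^{-1}$, $\xi_ix_i=1$, and $\xi_ix_j=0$ for $j\in J_i\setminus\{i\}$.

These conditions do not depend on the representatives $\lambda_j$, and they are preserved by invertible linear changes of $(\alpha,\beta)$.

We consider independent random unit vectors $x_j$ such that
$$\operatorname{Prob}\{|ax_j|\le t\|a\|\}\le\gamma t\qquad\text{for all rows }a\ne0\text{ and all }t>0.\tag{3.1}$$
Taking $t=1$ shows that $\gamma\ge1$.

**Example 3.2.** Let $v$ be uniformly distributed on the complex unit sphere. For $n\ge2$ and a unit row $a$, the density of $av$ on $\mathbb C$ is at most $(n-1)/\pi$. Hence $v$ satisfies (3.1) with $\gamma=\sqrt n$. For the same reason, if $x^0$ is any fixed unit vector and $0<h\le1/2$, then $(x^0+hv)/\|x^0+hv\|$ satisfies (3.1) with $\gamma=2\sqrt n/h$. Both statements are trivial for $n=1$.

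**Lemma 3.3.** *Let $0<\eta<1$. Independent unit vectors satisfying (3.1) are $\varepsilon$-generic, with $\varepsilon=\eta/(2\gamma N^2)$, with probability at least $1-\eta$.*

*Proof.* The function $F=\det V$ is multilinear in $x_1,\dots,x_N$. It is nonzero when each coordinate vector is used $k$ times. By (3.1), hyperplanes have probability zero, so induction on the number of vectors shows that $F\ne0$ almost surely.

By Cramer's rule, replacing $x_i$ by $v$ multiplies $F$ by $\ell_i(\lambda_i)v$. Replacing $x_i,x_j$ by $v,v'$ multiplies it by
$$(\ell_i(\lambda_i)v)(\ell_j(\lambda_j)v')-(\ell_j(\lambda_i)v)(\ell_i(\lambda_j)v').\tag{3.2}$$
Each of the following events fails with probability at most $\gamma\varepsilon$, by (3.1) and conditioning on the other vectors.

1. For each $i$: $|F|$ is at least $\varepsilon$ times the norm of $F$ as a linear form in $x_i$. Equivalently, $\|\ell_i(\lambda_i)\|\le\varepsilon^{-1}$.
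2. For each $i<j$: $\|Wx_j\|\ge\varepsilon\|W\|$, where $F=x_i^TWx_j$ and $W$ depends only on the other vectors. Here (3.1) is applied to a dominant singular direction of $W$.
3. For each $i$: $|a_ix_i|\ge\varepsilon$, where $a_i$ is a unit row, chosen from the vectors $x_j$ with $j\in J_i\setminus\{i\}$, that annihilates them.

There are $N(N+3)/2\le2N^2$ events. Suppose that all of them hold. The third kind gives (G2). The first two give $|F|\ge\varepsilon\|Wx_j\|\ge\varepsilon^2\|W\|$, so the bilinear form (3.2) has norm at most $\varepsilon^{-2}$. Its first term also has norm at most $\varepsilon^{-2}$. Hence its second term has norm at most $2\varepsilon^{-2}$, which is (G1). ∎

### 3.2. An identity for the quotients of a matrix polynomial

For $z,\zeta$ outside the spectrum, put $T(z,\zeta)=P(z)^{-1}P(\zeta)$. This matrix does not depend on the left factor in Lemma 2.1.

**Theorem 3.4.** *For every $P\in\mathcal P(\Lambda)$ and every choice of representatives,*
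$$T(z,\zeta)\otimes T(\zeta,z)=I+\sum_{i\ne j}\frac{[\zeta,z]\,[\lambda_i,\lambda_j]}{[z,\lambda_i]\,[\zeta,\lambda_j]}\;x_i\ell_i(\lambda_j)\otimes x_j\ell_j(\lambda_i).\tag{3.3}$$

*Proof.* We use Lagrange interpolation twice, in the following version. If $pH$ is a matrix of forms of degree $N-1$, then $H(z)=\sum_iH_i/[z,\lambda_i]$, where $H_i=\lim_{z\to\lambda_i}[z,\lambda_i]H(z)$.

Fix $\zeta$, and let $\Phi(z)$ be the left side of (3.3). The entries of $p(z)P(z)^{-1}$ are forms of degree $(n-1)k$. So $p(z)(\Phi(z)-I)$ consists of forms of degree $N$. They vanish at $z=\zeta$, and are therefore divisible by $[\zeta,z]$. Interpolation and (2.3) give
$$\frac{\Phi(z)-I}{[\zeta,z]}=\sum_i\frac{H_i(\zeta)}{[z,\lambda_i]},\qquad H_i(\zeta)=x_i\ell_i(\zeta)\otimes P(\zeta)^{-1}P(\lambda_i).$$
The entries of $p(\zeta)H_i(\zeta)$ are forms of degree $(k-1)+(n-1)k=N-1$. Moreover,
$$\lim_{\zeta\to\lambda_j}[\zeta,\lambda_j]H_i(\zeta)=x_i\ell_i(\lambda_j)\otimes x_jy_j^*P(\lambda_i)=[\lambda_i,\lambda_j]\;x_i\ell_i(\lambda_j)\otimes x_j\ell_j(\lambda_i),$$
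which is zero for $j=i$. A second interpolation proves (3.3). ∎

The norm of the left side of (3.3) is $\operatorname{cond}T(z,\zeta)$. The matrices on the right have exactly the norms that appear in (G1). Put
$$S(z)=\sum_j\frac1{\chi(z,\lambda_j)}\ge1.$$

**Corollary 3.5.** *If the right eigenvectors of $P\in\mathcal P(\Lambda)$ satisfy (G1), then for all nonzero vectors $z,\zeta$ outside the spectrum,*
$$\|P(z)^{-1}P(\zeta)\|\le3\varepsilon^{-2}S(z)S(\zeta)\,\big|p(\zeta)/p(z)\big|^{1/n}.\tag{3.4}$$

*Proof.* The scalar coefficients in (3.3) have modulus at most $1/(\chi(z,\lambda_i)\chi(\zeta,\lambda_j))$. Hence $\operatorname{cond}T\le1+2\varepsilon^{-2}S(z)S(\zeta)$. Now use $\|T\|\le\operatorname{cond}T\cdot|\det T|^{1/n}$ and $\det T=p(\zeta)/p(z)$. ∎

### 3.3. The $n$-th root law

**Theorem 3.6.** *Let $\Lambda$ be any set of $N=nk$ distinct points of the Riemann sphere.*

*(i) Suppose that $x_1,\dots,x_N$ are $\varepsilon$-generic. Let $i$ be an index for which $J_i$ labels $n$ eigenvalues chordally nearest to $\lambda_i$. Then every $P\in\mathcal P(\Lambda)$ with these right eigenvectors satisfies*
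$$\frac{\delta_i}{L}\le\frac{\kappa_\theta(\lambda_i,P)}{b_i\Psi_i}\le\frac{L}{\delta_i},\qquad L=10^4N^2(k+1)^3\varepsilon^{-3}.\tag{3.5}$$

*(ii) Suppose that the $x_j$ are independent and satisfy (3.1), and let $0<\eta<1$. With probability at least $1-\eta$, (3.5) holds simultaneously for all $i$ and all such $P$, with*
$$L=8\cdot10^4\,\gamma^3N^8(k+1)^3\eta^{-3}.\tag{3.6}$$

*Proof.* Part (ii) follows from (i) and Lemma 3.3. We prove (i) in four steps, writing $g_i=g(\lambda_i)$.

*Step 1: averages of $S$.* Let $e,e'$ be an orthonormal basis of $\mathbb C^2$, and parametrize the sphere by $e+ue'$. Its normalized area element is $dA/(\pi(1+|u|^2)^2)$, and a chordal disc of radius $t$ has normalized area $t^2$. So the integral of $1/\chi(\cdot,\lambda)$ over a set of normalized area $a$ is at most $2\sqrt a$. Consequently, if $E\subset\{|u|\le\varrho\}$ has Euclidean area $\pi h^2$, then
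$$\frac1{\pi h^2}\int_ES\,dA\le\frac{2(1+\varrho^2)^2N}{h}.\tag{3.7}$$

*Step 2: a circle around $\lambda_i$.* Put $z(u)=\lambda_i+u(\bar\beta_i,-\bar\alpha_i)$, so that $[z(u),\lambda_i]=u$. Apply (3.7) to the annulus $\delta_i/2<|u|<\delta_i$. We obtain a radius $r\in(\delta_i/2,\delta_i)$ such that the circle $|u|=r$ avoids the spectrum and the mean of $S$ on it is at most $10N/\delta_i$.

Let $\mathcal G$ denote the geometric mean over this circle. Then $\mathcal G[S]\le10N/\delta_i$. Also, $\|f(0)\|\le\mathcal G[\|f\|]$ for every vector function $f$ holomorphic on the closed disc, because $\log\|f\|$ is subharmonic.

Write $c_j=\chi(\lambda_i,\lambda_j)$. The function $[z(u),\lambda_j]$ is affine in $u$, with coefficients of moduli $c_j$ and $\sqrt{1-c_j^2}$. By Jensen's formula, the geometric mean of its modulus is $\max(c_j,r\sqrt{1-c_j^2})$. For $j\notin J_i$ this equals $c_j$, and the function has no zero in $|u|<\delta_i$. For $j\in J_i$ it lies between $r/\sqrt2$ and $2r$. Therefore
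$$rg_i/\sqrt2\le\mathcal G\big[|p(z(u))|^{1/n}\big]\le2rg_i.\tag{3.8}$$

*Step 3: pointwise bounds.* Let $\zeta$ lie outside the spectrum. By (2.4) and (G2), the row $u\,\xi_iP(z(u))^{-1}$ is holomorphic in $|u|<\delta_i$ and equals $y_i^*$ at $u=0$. Multiply it by $P(\zeta)$, and use (3.4) and (3.8):
$$\|y_i^*P(\zeta)\|\le\frac r\varepsilon\,\mathcal G\big[\|T(z(u),\zeta)\|\big]\le\frac{43N}{\varepsilon^3\delta_ig_i}\,S(\zeta)\,|p(\zeta)|^{1/n}.\tag{3.9}$$
In the other direction, (2.3) gives
$$1\le\|\ell_i(\lambda_i)\|\le\mathcal G\big[\|\ell_i(z(u))\|\big]\le\frac{\|y_i^*P(\zeta)\|}{r}\,\mathcal G\big[\|T(\zeta,z(u))\|\big].$$
Using (3.4) and (3.8) again,
$$|p(\zeta)|^{1/n}\le\frac{60Ng_i}{\varepsilon^2\delta_i}\,S(\zeta)\,\|y_i^*P(\zeta)\|.\tag{3.10}$$

*Step 4: from values to coefficients.* Now take $\zeta=(v,1)$, and put $Y=\|y_i^*\mathbf B\|$. The row $y_i^*B_m$ is $m+1$ times the mean of $\bar v^m\,y_i^*P(v)$ over the unit disc. On that disc $|p|\le M$, and the mean of $S$ is at most $8N$ by (3.7). Thus (3.9) yields
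$$Y\le\frac{344N^2(k+1)^{3/2}}{\varepsilon^3\delta_i}\cdot\frac{M^{1/n}}{g_i}.$$

Next choose $v_0$ with $|v_0|=1$ and $|p(v_0)|=M$. On the disc $|v-v_0|\le1/k$ we have $\|y_i^*P(v)\|\le e\sqrt{k+1}\,Y$, and the mean of $S$ is at most $50Nk$. Since $|p|^{1/n}$ is subharmonic, averaging (3.10) over this disc yields
$$\frac{M^{1/n}}{g_i}\le\frac{8200N^2(k+1)^{3/2}}{\varepsilon^2\delta_i}\,Y.$$

Finally, $\omega\le\|\mathbf B\|\le\sqrt{k+1}\,\omega$, so (2.5) gives
$$\frac1{\sqrt{k+1}}\le\frac{\kappa_\theta(\lambda_i,P)}{b_i\|\lambda_i\|_\infty^k\,Y}\le k+1.$$
The last three displays imply (3.5). ∎

By Example 3.2, part (ii) applies both to uniformly random eigenvectors and to small random perturbations of arbitrary eigenvectors. In the second case the eigenvalues stay fixed, but the coefficients of $P$ may change considerably.

**Remark 3.7.** Suppose that all eigenvalues lie in the closed unit disc, and use representatives $(u_j,1)$. Then $V^T=[X\ \ UX\ \cdots\ U^{k-1}X]$ is a block Krylov matrix, where $U=\operatorname{diag}(u_j)$ and $X$ has rows $x_j^T$. The rows of $V^{-1}$ are the coefficient vectors of the $\ell_i$. By (2.3), the $i$-th row has norm between $\frac12\|y_i^*\mathbf B\|$ and $k\|y_i^*\mathbf B\|$. With (2.2), Theorem 3.6 therefore shows that $\|V^{-1}\|$ equals $\max_i\Psi_i$ up to a factor polynomial in $N$, $L$ and $1/\delta$.

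## 4. Bounds that hold for every choice of eigenvectors

Special eigenvectors can make one eigenvalue much better conditioned than (3.5) predicts. We now show that they cannot do so for the whole spectrum.

**Lemma 4.1.** *Let $Z=\sum_{j=1}^Nx_jv_j^*/c_j$, where $\|x_j\|=1$, $\|v_j\|\le\kappa_j$ and $c_j\ne0$. Let $\Pi$ be the product of the $n$ smallest $|c_j|$, and let $\bar\kappa$ be the mean of the $\kappa_j$. Then $|\det Z|\le(k\bar\kappa)^n/\Pi$.*

*Proof.* Write $Z=F\operatorname{diag}(1/c_j)H^*$, where the $j$-th columns of $F$ and $H$ have squared norms at most $\kappa_j$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$\Pi\,|\det Z|\le\sum_{|J|=n}|\det F_J||\det H_J|\le\big(\det FF^*\,\det HH^*\big)^{1/2}.$$
By the arithmetic–geometric mean inequality, each determinant on the right is at most $(\sum_j\kappa_j/n)^n=(k\bar\kappa)^n$. ∎

**Theorem 4.2.** *Every $P\in\mathcal P(\Lambda)$ satisfies*
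$$\frac1N\sum_j\kappa_\theta(\lambda_j,P)\ge\frac{\max_z\Psi(z)}{k(k+1)},\qquad \max_j\kappa_\theta(\lambda_j,P)\ge\frac1{4nk^3\delta}.$$

*Proof.* Let $z=(\alpha,\beta)$ be a unit vector outside the spectrum. By reversal we may assume that $|\beta|=\|z\|_\infty$. Apply (2.4) with $q=\beta^{k-1}$. By (2.5), $\omega|\beta_j|^{k-1}\|y_j\|\le\kappa_\theta(\lambda_j,P)$. So Lemma 4.1 applies to $\omega\beta^{k-1}P(z)^{-1}$, with $c_j=[z,\lambda_j]$. Writing $\det P=cp$, it gives
$$\frac{\omega|\beta|^{k-1}}{|c|^{1/n}g(z)}\le k\bar\kappa.$$
Also $|c|M\le((k+1)\omega)^n$, since $\|P(u)\|\le(k+1)\omega$ for $|u|=1$. Hence $\Psi(z)\le k(k+1)\bar\kappa$, and continuity extends this to all $z$.

For the second bound, (2.2) and reversal show that $\kappa_\theta\ge1/(2k)$ always. This settles the case $\delta>1/(4k)$.

Otherwise $k\ge2$. Choose $i$ with $\delta_i=\delta$, pass to the affine coordinate, and assume by reversal that $|\lambda_i|\le1$. A point at Euclidean distance $d$ from $\lambda_i$ is at chordal distance at least $d/(2+2d)$. So $n+1$ eigenvalues lie within Euclidean distance $4\delta\le1/k$ of $\lambda_i$. Their eigenvectors satisfy a relation $\sum a_jx_j=0$, which we scale so that $a_l=1=\max|a_j|$.

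Let $y$ be a unit left eigenvector for $\lambda_l$, and put $f(u)=y^*P(u)/(u-\lambda_l)$. On $|u|\le1+1/k$ we have $\|P''\|\le\omega k^3$, and hence $\|f'\|\le\omega k^3/2$. Since $f(\lambda_j)x_j=0$ for $j\ne l$,
$$|y^*P'(\lambda_l)x_l|=\Big|\sum_{j\ne l}a_j\big(f(\lambda_j)-f(\lambda_l)\big)x_j\Big|\le4nk^3\delta\,\omega.$$
As $k\ge2$, (2.2) gives $\kappa_\theta(\lambda_l,P)\ge1/(4nk^3\delta)$. ∎

Let $K_\theta(\Lambda)=\inf_{P\in\mathcal P(\Lambda)}\max_j\kappa_\theta(\lambda_j,P)$ be the best conditioning compatible with $\Lambda$. Theorems 3.6 and 4.2 combine to give the following result.

**Corollary 4.3.** *Let the right eigenvectors of $P\in\mathcal P(\Lambda)$ be independent and satisfy (3.1), and let $\mathbf B$ have orthonormal rows. With probability at least $1-\eta$, and with $L$ as in (3.6),*
$$\max_j\kappa_\theta(\lambda_j,P)\le\min\Big\{\frac{k(k+1)L}{\delta}\,K_\theta(\Lambda),\ \ 8nk^5L\,K_\theta(\Lambda)^2\Big\}.$$

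The second estimate needs no separation of the eigenvalues. The next corollary covers, for instance, real spectra and the spectra of stable systems, for every size $n$.

**Corollary 4.4.** *If the finite points of $\Lambda$ lie in a closed half-plane whose boundary contains $0$, then every $P\in\mathcal P(\Lambda)$ satisfies*
$$\frac1N\sum_j\kappa_\theta(\lambda_j,P)\ge\frac{e^{2Gk/\pi}}{e^2k^2(k+1)},$$
*where $G$ is Catalan's constant and $e^{2G/\pi}>1.79$.*

*Proof.* After a rotation, $p$ has no zeros in the open upper half-plane. Let $d\mu=du/(\pi(1+u^2))$ on $\mathbb R$. Then
$$\int\log|p|\,d\mu=\log|p(\sqrt{-1})|\le\log M,\qquad\int\log\max(1,|u|)\,d\mu=2G/\pi.$$
With $u=\tan\varphi$, the measure $\mu$ is uniform in $\varphi$, and chordal distances are $|\sin(\varphi-\varphi')|$. The triangle inequality gives $\mu\{\chi(\cdot,\lambda)\le t\}\le2t$ for every $\lambda$. Hence $\int\log^+\big(1/(k\chi(\cdot,\lambda))\big)\,d\mu\le2/k$, and so
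$$\frac1n\int\sum_{m\le n}\log\frac1{\chi_m}\,d\mu\le\log k+\frac Nn\cdot\frac2k=\log k+2.$$
By (2.6), $\int\log\Psi\,d\mu\ge2Gk/\pi-\log k-2$. Now apply Theorem 4.2. ∎

The same exponential rate occurs for Krylov matrices with Hermitian argument in [3].

## 5. Computability of small and large eigenvalues

In this section the $\lambda_j$ are nonzero complex numbers, with representatives $(\lambda_j,1)$. We put
$$w(r)=\sum_m\|B_m\|r^m,\qquad M(r)=\max_{|u|=r}|p(u)|,\qquad\rho(u,v)=\frac{|u-v|}{\max(|u|,|v|)}.$$
Then $\kappa_r(\lambda_j,P)=w(|\lambda_j|)\|y_j\|/|\lambda_j|$. Let $\rho_1(u)\le\dots\le\rho_N(u)$ be the relative distances from $u$ to the eigenvalues. The *angular factor* of $\lambda_i$ is
$$A_i=\left(\frac{M(|\lambda_i|)\,\rho_2(\lambda_i)\cdots\rho_n(\lambda_i)}{|\lambda_i\,p'(\lambda_i)|}\right)^{1/n}=\lim_{u\to\lambda_i}\left(\frac{M(|u|)\,\rho_1(u)\cdots\rho_n(u)}{|p(u)|}\right)^{1/n}.\tag{5.1}$$
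It compares $|p|^{1/n}$ near $\lambda_i$ with its maximum on the circle through $\lambda_i$. It is unchanged when all the eigenvalues are multiplied by a common nonzero number.

### 5.1. One eigenvalue at a time

Let $\hat b_i$ be the row factor of $\lambda_i$ computed with $[B_0\ \ rB_1\ \cdots\ r^kB_k]$ in place of $\mathbf B$, where $r=|\lambda_i|$. Put $\hat\delta_i=\rho_{n+1}(\lambda_i)$ if $k\ge2$, and $\hat\delta_i=1$ if $k=1$.

**Theorem 5.1.** *Let the $x_j$ be independent and satisfy (3.1), and let $L$ be as in (3.6). With probability at least $1-\eta$, every $P\in\mathcal P(\Lambda)$ with these right eigenvectors satisfies, for all $i$,*
$$\frac{\hat\delta_i}{2(k+1)L}\le\frac{\kappa_r(\lambda_i,P)}{\hat b_iA_i}\le\frac{2(k+1)L}{\hat\delta_i}.$$

*Proof.* For each $i$, let $J_i$ label the $n$ points of $\Lambda/|\lambda_i|$ chordally nearest to $\lambda_i/|\lambda_i|$. Apply Lemma 3.3 with these sets. Fix $i$ and put $r=|\lambda_i|$. Genericity is invariant under scaling of the variable, so Theorem 3.6(i) applies to the eigenvalue $\lambda_i/r$ of $P(r\,\cdot)$.

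If one of the two points has modulus $1$, then $\rho/2\le\chi\le\rho$. By (2.6) and (5.1), the spectral factor of $\lambda_i/r$ lies between $A_i/2$ and $A_i$. Its separation parameter is at least $\hat\delta_i/2$. Finally, (2.2) shows that $\kappa_r(\lambda_i,P)/\kappa_\theta(\lambda_i/r,P(r\,\cdot))$ lies between $2/(k+1)$ and $2$. ∎

**Remark 5.2.** For a pencil and monic $p$, (5.1) reduces to $A_i^n=M(|\lambda_i|)/\prod_j\max(|\lambda_i|,|\lambda_j|)$, so $1\le A_i\le2$. For typical eigenvectors, the ill conditioning found in [1] is thus due to the row factor, up to the polynomial factors above. For any grade, a constant left multiplier makes $\hat b_i=1$. However, this multiplier depends on $|\lambda_i|$.

### 5.2. The whole spectrum at once

We now ask for a single matrix polynomial for which all the eigenvalues are computable. Put
$$K_r(\Lambda)=\inf_{P\in\mathcal P(\Lambda)}\max_i\kappa_r(\lambda_i,P).$$
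Order the eigenvalues so that $|\lambda_1|\le\dots\le|\lambda_N|$, and cut this list into $k$ consecutive *blocks* of $n$ eigenvalues. Define
$$A=\max_iA_i,\qquad R=\max_{1\le m\le k}\frac{|\lambda_{mn}|}{|\lambda_{(m-1)n+1}|},\qquad s=\min\Big\{1,\ \min_{i\ne j}\rho(\lambda_i,\lambda_j)\Big\}.$$

**Theorem 5.3.** *There are absolute constants $C,c$ such that, for every set $\Lambda$ of $N=nk$ distinct nonzero complex numbers,*
$$\max\left\{\frac A{k(k+1)},\ \frac{\sqrt R}{32(k+1)N^2}\right\}\le K_r(\Lambda)\le C\Big(\frac Ns\Big)^cR\,A.$$
*The upper bound is achieved by a diagonal $D\in\mathcal P(\Lambda)$ with $\kappa_r(\lambda_i,D)\le C(N/s)^cRA_i$ for every $i$.*

In particular, for a family of spectra with $1/s$ polynomially bounded in $N$, the number $K_r$ is polynomially bounded if and only if $A$ and $R$ are. The total range $|\lambda_N|/|\lambda_1|$ does not enter. For $k=1$ we have $A\le2$, and only $R$ matters. For $n=1$ we have $R=1$, and only $A$ matters.

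Both halves of the proof use the following fact.

**Lemma 5.4.** *For $r>0$ and $0<h\le1$, there is $r'\in(r,(1+h)r)$ such that $\rho_1(u)\ge h/(16N)$ whenever $|u|=r'$.*

*Proof.* The moduli $|\lambda_j|$ cut the interval into at most $N+1$ pieces. The midpoint $r'$ of a longest piece is at distance at least $hr/(4N)$ from every $|\lambda_j|$. This proves the bound for the eigenvalues with $|\lambda_j|\le4r$. The others are at relative distance at least $1/2$ from the circle. ∎

*Proof of the lower bounds in Theorem 5.3.* Let $P\in\mathcal P(\Lambda)$, and put $\kappa_j=\kappa_r(\lambda_j,P)$ and $K=\max_j\kappa_j$. Given $u\notin\Lambda\cup\{0\}$, choose $m$ with $\|B_m\||u|^m\ge w(|u|)/(k+1)$. Use (2.4) with $q=u^m$ if $m<k$. If $m=k$, use it with $q=u^{k-1}$ and multiply by $u$. In either case,
$$\|B_m\|u^mP(u)^{-1}=\sum_j\frac{x_jv_j^*}{c_j},\qquad\|v_j\|\le\kappa_j,\quad|c_j|\ge\rho(u,\lambda_j).\tag{5.2}$$
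Here $c_j$ is $(u-\lambda_j)/\lambda_j$ in the first case and $(u-\lambda_j)/u$ in the second.

Apply Lemma 4.1 to (5.2), and use that $|\det P|\le w(|u|)^n$ on the circle of radius $|u|$. We obtain
$$\big(M(|u|)\rho_1(u)\cdots\rho_n(u)/|p(u)|\big)^{1/n}\le k(k+1)K.$$
Letting $u\to\lambda_i$ gives $A_i\le k(k+1)K$.

For the bound on $R$, fix a block $m$, with smallest modulus $a$ and largest modulus $b$. By Lemma 5.4 with $h=1$ and by (5.2), there is $a'\in(a,2a)$ such that
$$w(a')\,\|P(u)^{-1}\|\le K':=16(k+1)N^2K\qquad(|u|=a').\tag{5.3}$$
In particular, $K'\ge1$.

Consider $f(u)=\sum_{j\le(m-1)n+1}d_jx_j/(u-\lambda_j)$. The conditions $\sum_jd_j\lambda_j^lx_j=0$, for $0\le l\le m-2$, are $(m-1)n$ linear equations in $(m-1)n+1$ unknowns. Choose a nonzero solution. Then $f\ne0$, its poles lie in $|u|\le a$, and $f(u)=O(u^{-m})$ at infinity. Moreover, $Pf$ is a polynomial.

Let $\|\cdot\|_r$ denote the maximum norm on $|u|=r$. For $r\ge a'$, apply the maximum principle to $Pf$ inside a circle and to $u^mf$ outside a circle. Together with (5.3), this gives
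$$\frac{w(a')}{K'}\|f\|_{a'}\le\|Pf\|_{a'}\le\|Pf\|_r\le w(r)\,(a'/r)^m\|f\|_{a'}.$$
Hence $w(r)\ge(r/a')^mw(a')/K'$ for $r\ge a'$.

Apply the same argument to the reversal of $P$, for which this block has number $k+1-m$. It gives $b'\in(b/2,b)$ such that $w(r)\ge(r/b')^{m-1}w(b')/K'$ for $r\le b'$.

If $b>4a$, take $r=b'$ in the first inequality and $r=a'$ in the second, and multiply them. The result is $K'^2\ge b'/a'\ge b/(4a)$. If $b\le4a$, then $K'^2\ge b/(4a)$ holds trivially. Thus $R\le4K'^2$. ∎

*Proof of the upper bound in Theorem 5.3.* We construct $D=\operatorname{diag}(p_1,\dots,p_n)$ by distributing the eigenvalues among $n$ scalar polynomials. For $v\in\mathbb R^n$, write $\operatorname{spr}v=\max_av_a-\min_av_a$. This is a seminorm. If $v$ and $v'$ are oppositely ordered, then
$$\operatorname{spr}(v+v')\le\max(\operatorname{spr}v,\operatorname{spr}v').\tag{5.4}$$

*Step 1: bands.* Group consecutive blocks into *bands* as follows. A band starts with the first unused block. It absorbs the following blocks as long as the ratio of its extreme moduli is at most $16k^2$. A band with more than one block therefore has ratio at most $16k^2$, while the union of two consecutive bands has ratio greater than $16k^2$.

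*Step 2: splitting one band.* Let band $\nu$ contain $d=d_\nu$ blocks. Partition it into $n$ sets $\Lambda_{\nu,a}$ of $d$ points, so as to maximize the product of the moduli of their $n$ Vandermonde determinants. Put
$$q_{\nu,a}(u)=\prod_{\lambda\in\Lambda_{\nu,a}}(1-u/\lambda),\qquad\pi_{\nu,a}=\prod_{\lambda\in\Lambda_{\nu,a}}|\lambda|.$$
For the matrix polynomial $\operatorname{diag}(q_{\nu,a})$ of grade $d$, the row $\ell_i$ is a coordinate row times the Lagrange polynomial $L_i$ of $\lambda_i$ within its own set. Exchanging points $\lambda_i,\lambda_j$ of different sets multiplies the maximized product by $|L_i(\lambda_j)L_j(\lambda_i)|$. So this number is at most $1$.

Take $\zeta=0$ in Theorem 3.4 and read off a diagonal entry. For $a\ne b$,
$$\left|\frac{q_{\nu,b}(u)}{q_{\nu,a}(u)}\right|\le1+\sum_{\lambda_i\in\Lambda_{\nu,a}}\sum_{\lambda_j\in\Lambda_{\nu,b}}\frac{|u|\,|\lambda_i-\lambda_j|}{|u-\lambda_i|\,|\lambda_j|}.$$
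If $d\ge2$ and $\rho_1(u)\ge t$, where $0<t\le1$, it follows that
$$\operatorname{spr}\big(\log|q_{\nu,a}(u)|\big)_a\le\log(18k^4/t).\tag{5.5}$$
Letting $u\to\infty$ gives $\operatorname{spr}(\log\pi_{\nu,a})_a\le\log(18k^4)$. If $d=1$, this last spread is at most $\log R$. In all cases it is at most $\log H$, where $H=18k^4R$.

*Step 3: joining the bands.* Put $v_{\nu,a}=-\sum_{\nu'<\nu}\log\pi_{\nu',a}$. Proceeding in increasing order of $\nu$, number the sets of band $\nu$ so that $(\pi_{\nu,a})_a$ is ordered in the same way as $(v_{\nu,a})_a$. By (5.4) and induction, $\operatorname{spr}v_\nu\le\log H$ for all $\nu$. Define $p_a=\prod_\nu q_{\nu,a}$. Each $p_a$ has degree $k$, so $D\in\mathcal P(\Lambda)$. We rescale $p$ so that $p=\prod_ap_a$, which does not affect (5.1).

Fix $i$ and put $r=|\lambda_i|$. Define
$$\psi_{\nu,a}=\log\max(1,r^{d_\nu}/\pi_{\nu,a}),\qquad\psi=\sum_\nu\psi_\nu.$$
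Let $\nu_0$ be the last band whose smallest modulus is at most $r$. Then $\psi$ differs from $v_{\nu_0}+\psi_{\nu_0}$ by a constant vector. The vector $\psi_{\nu_0}$ is ordered oppositely to $v_{\nu_0}$, and its spread is at most that of $\log\pi_{\nu_0}$. So (5.4) gives $\operatorname{spr}\psi\le\log H$.

*Step 4: comparing $\log|p_a|$ with $\psi_a$.* Let $t=s/(16kN)$, and suppose that $r/2\le|u|\le2r$ and $\rho_1(u)\ge t$. We bound the spread of $(\log|q_{\nu,a}(u)|-\psi_{\nu,a})_a$ for each band.

Call a band *far* if all its moduli are at least $4kr$, or all are at most $r/(4k)$. Since $|\log|1-v||\le1/k$ for $|v|\le1/(2k)$, a far band contributes at most $2d_\nu/k$. All far bands together contribute at most $2$.

At most three bands are not far. Otherwise two consecutive bands would lie in $r/(4k)<|u|<4kr$, contrary to Step 1. If such a band has $d_\nu\ge2$, it contributes at most $2\log(18k^4/t)$, by Step 2. If $d_\nu=1$, it contributes at most $\log(8/t)$, because $|1-u/\lambda|/\max(1,r/|\lambda|)$ lies in $[t/2,4]$.

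Let $c_a$ be $\psi_a$ minus the mean of the entries of $\psi$. We have shown that
$$\Big|\log|p_a(u)|-\tfrac1n\log|p(u)|-c_a\Big|\le E:=2+6\log(18k^4/t),\qquad\operatorname{spr}(c_a)_a\le\log H.\tag{5.6}$$

*Step 5: the condition number.* Take $r'$ from Lemma 5.4 with $h=1/k$. Then (5.6) holds on $|u|=r'$, and $M(r')\le(r'/r)^NM(r)\le e^nM(r)$. Cauchy's estimates and the maximum principle give, for the coefficients of $D$,
$$w(r)\le(k+1)\max_{|u|=r'}\|D(u)\|\le(k+1)\,e^{1+E+\max_bc_b}\,M(r)^{1/n}.$$

Let $\lambda_i$ be a zero of $p_a$. The circle $|u-\lambda_i|=sr/4$ encloses no other eigenvalue, and $\rho_1\ge s/5\ge t$ on it. By Jensen's formula, the geometric means of $|p_a|$ and $|p|$ on this circle are $\frac s4|\lambda_ip_a'(\lambda_i)|$ and $\frac s4|\lambda_ip'(\lambda_i)|$. So (5.6) gives
$$|\lambda_ip_a'(\lambda_i)|\ge e^{c_a-E}\big(\tfrac s4|\lambda_ip'(\lambda_i)|\big)^{1/n}.$$
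Since $\rho_m(\lambda_i)\ge s$ for $m\ge2$, we conclude from (5.1) that
$$\kappa_r(\lambda_i,D)=\frac{w(r)}{|\lambda_ip_a'(\lambda_i)|}\le\frac{4(k+1)\,e^{1+2E}H}{s}\,A_i.$$
Here $H=18k^4R$ and $e^{2E}=e^4(288k^5N/s)^{12}$, which proves the theorem. ∎

## 6. Conclusions

For typical right eigenvectors, the condition number of a simple eigenvalue of an $n\times n$ matrix polynomial is the product of a removable row factor and an explicit function of the spectrum. That function is essentially the $n$-th root of a condition number of the characteristic polynomial. The law holds up to factors polynomial in $nk$, in the inverse failure probability, and in the inverse size of clusters of $n+1$ eigenvalues. Up to the same kind of factors, no choice of eigenvectors improves the worst Stewart–Sun condition number.

For relative condition numbers, we have identified two obstructions to the simultaneous computability of small and large eigenvalues. They apply to every simple spectrum of finite nonzero eigenvalues, and they are the only ones when the relative gaps are at least inverse polynomial in $nk$. We have not characterized the computable spectra with smaller gaps, and our constructions use complex coefficients. The best exponents in the polynomial factors remain to be found.
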